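\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{method}{Method}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{A short convergence proof for multicriteria steepest descent on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bento, Ferreira and Oliveira proved that steepest descent with Armijo's rule, applied to a quasi-convex multicriteria function on a complete manifold of nonnegative curvature, converges to a Pareto critical point whenever some point is at least as good as all the iterates. We give a short proof of this theorem under the same hypotheses. It uses no multipliers, no continuity of the steepest descent direction, no case analysis on the steplengths and no quasi-Fej\'er theorem. The only results quoted are those of Hopf--Rinow and Toponogov. An example shows that the curvature hypothesis cannot be omitted.
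\end{abstract}
{\bf Key words:} Steepest descent, Armijo's rule, Pareto critical point, Quasi-convexity, Lyapunov function, Riemannian manifolds.

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{eq:mp}
\min_{p\in M}F(p),
\end{equation}
where $M$ is a complete Riemannian manifold and $F:M\to\mathbb{R}^m$ is continuously differentiable. For $M=\mathbb{R}^n$ and $m=1$, the iterates of steepest descent with Armijo's rule can accumulate only at critical points. If a minimizer exists, the whole sequence converges when $F$ is convex, see Burachik et al.~\cite{BGIS}, or quasi-convex, see Kiwiel and Murty~\cite{KM}. The multicriteria method is due to Fliege and Svaiter~\cite{FS}, and its full convergence in the convex case to Gra\~na Drummond and Svaiter~\cite{GS}.

On manifolds of nonnegative curvature, the scalar case was treated by da Cruz Neto et al.~\cite{CLO} and Papa Quiroz et al.~\cite{PQO}. Bento, Ferreira and Oliveira~\cite{BFO} then proved full convergence for quasi-convex multicriteria functions (Theorem~\ref{th:full} below). Besides the law of cosines, their proof has four ingredients:
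\begin{itemize}
\item[a)] a representation of the steepest descent direction by multipliers, derived from the subdifferential formula for a maximum;
\item[b)] continuity of this direction, proved by passing to the limit in the multipliers and their active index sets;
\item[c)] two separate arguments for criticality, according to whether the steplengths tend to zero or not;
\item[d)] summability of the squared steps and the quasi-Fej\'er convergence theorem.
\end{itemize}
The later proofs known to us keep these ingredients. Ferreira, Louzeiro and Prudente~\cite{FLP}, who allow curvature bounded below, quote a) and b) from~\cite{BFO} and adapt c) and d). Wang, Wang and Li~\cite{WWL}, who assume the existence of an accumulation point instead of a curvature bound, quote a), b) and the conclusion of c), and use d) locally.

In this paper we prove the theorem without a)--d). Comparing the steepest descent direction $v$ with the vectors $0$ and $v+sw$ gives two inequalities, and they are all we need to know about $v$. This replaces a). Both inequalities survive passage to the limit, which makes b) unnecessary. The strict Armijo inequality is an open condition on the tangent bundle, so the lemma showing that the method is well defined also replaces c). Finally, one nonincreasing quantity gives both boundedness and convergence, in place of d).

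The devices used have precedents. Combining an acute angle with the law of cosines is the idea of~\cite{CLO,PQO,BFO}, and we keep it. The two inequalities are known consequences of a); we obtain them by the usual perturbation argument for proximal points, see Moreau~\cite{Mor}. Deducing criticality from locally uniform descent is a classical principle, see Polak~\cite{Pol}, and a limit of directions is also extracted in~\cite[Theorem~5.1]{BCOS}, there together with b) and c). Our nonincreasing quantity is the familiar sum of a squared distance and an objective gap. It is a monotone form of the quasi-Fej\'er argument of~\cite{BGIS}, and summed versions of its decrease appear in~\cite[(3.16)]{LWWY} and~\cite[(3.17)]{WWL}. Our contribution is to show that these elementary facts suffice for the whole theorem.

Section~\ref{sec:pre} recalls the geometry that we need, and Section~\ref{sec:prob} describes the problem. Section~\ref{sec:meth} states the method and proves two lemmas, from which partial and full convergence are deduced in Section~\ref{sec:conv}. Section~\ref{sec:ex}, which is not part of the proof, gives a negative answer to the question in~\cite{BFO} of whether the curvature hypothesis can be removed.

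\section{Preliminaries from Riemannian geometry}\label{sec:pre}
This section contains the two theorems that we quote.

Throughout, $M$ is a connected, complete, finite-dimensional Riemannian manifold, with metric $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$, distance $d$ and tangent bundle $TM$. By the Hopf--Rinow theorem~\cite{Sak}, the exponential map is defined on all of $TM$, any two points are joined by a minimal geodesic, and closed bounded sets are compact. Curvature enters only through the hinge form of Toponogov's theorem~\cite[Chapter~IV, Theorem~4.2]{Sak}, which is also quoted without proof in~\cite{BFO}.

\begin{theorem}[Law of cosines]\label{th:cos}
Let $M$ have nonnegative sectional curvature, and let $\gamma:[0,1]\to M$ be a minimal geodesic from $p$ to $q$. Then
\[
d^2(\exp_pu,q)\le d^2(p,q)-2\langle u,\gamma'(0)\rangle+\|u\|^2,\qquad u\in T_pM.
\]
\end{theorem}

\section{The multicriteria problem}\label{sec:prob}
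Here we fix the terminology for problem~\eqref{eq:mp}.

For $x,y\in\mathbb{R}^m$, we write $x\preceq y$ if $x_i\le y_i$ for all $i$, and $x\prec y$ if $x_i<y_i$ for all $i$. Let $F=(f_1,\ldots,f_m):M\to\mathbb{R}^m$ be continuously differentiable, and define $\psi:TM\to\mathbb{R}$ by
\[
\psi(w):=\max_{1\le i\le m}\langle\grad f_i(p),w\rangle,\qquad w\in T_pM.
\]
The function $\psi$ is continuous on $TM$, and it is subadditive and positively homogeneous on each tangent space. A point $p$ is {\it Pareto critical} if no direction at $p$ decreases every $f_i$ to first order, that is, if
\[
\psi(w)\ge0,\qquad w\in T_pM.
\]
It is {\it weak Pareto optimal} if no $q\in M$ satisfies $F(q)\prec F(p)$.

\section{The steepest descent method}\label{sec:meth}
We now state the method and prove one lemma about its direction and one about its steplength.

The {\it steepest descent direction} $v(p)$ is the unique minimizer of the strongly convex function
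\begin{equation}\label{eq:sub}
T_pM\ni v\longmapsto\psi(v)+(1/2)\|v\|^2.
\end{equation}
Given $\beta\in(0,1)$, we say that $t>0$ is {\it acceptable} for $v\in T_pM$ if
\begin{equation}\label{eq:arm}
f_i(\exp_p(tv))-f_i(p)-\beta t\langle\grad f_i(p),v\rangle\le0,\qquad i=1,\ldots,m.
\end{equation}

\begin{method}[Steepest descent with Armijo's rule \cite{FS,BFO}]\label{meth}
\hfill

\noindent
{\sc Initialization.} Choose $\beta\in(0,1)$ and $p^0\in M$, and put $k=0$.\\
{\sc Stop criterion.} Stop if $p^k$ is Pareto critical.\\
{\sc Iterative step.} Put $v^k:=v(p^k)$, let $t_k$ be the largest of the numbers $1,1/2,1/4,\ldots$ that is acceptable for $v^k$, and put
\[
p^{k+1}:=\exp_{p^k}(t_kv^k).
\]
Increase $k$ by one and return to the stop criterion.
\end{method}

\begin{lemma}\label{lem:dir}
For every $p\in M$, the vector $v=v(p)$ satisfies
\begin{align}
\psi(v)&\le-(1/2)\|v\|^2,\label{eq:A}\\
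\psi(w)&\ge-\langle v,w\rangle,\qquad w\in T_pM.\label{eq:B}
\end{align}
\end{lemma}
\begin{proof}
Comparing the values of~\eqref{eq:sub} at $v$ and at $0$ gives~\eqref{eq:A}. Comparing them at $v$ and at $v+sw$, where $s>0$, and using $\psi(v+sw)\le\psi(v)+s\psi(w)$, we get
\[
0\le s\psi(w)+s\langle v,w\rangle+(s^2/2)\|w\|^2.
\]
Dividing by $s$ and letting $s\to0$ gives~\eqref{eq:B}.
\end{proof}

\begin{lemma}\label{lem:step}
If $\bar v\in TM$ and $\psi(\bar v)<0$, then there is an integer $j\ge0$ such that $2^{-j}$ is acceptable for every $v$ in a neighborhood of $\bar v$ in $TM$.
\end{lemma}
\begin{proof}
For $v=\bar v$, each left-hand side in~\eqref{eq:arm} vanishes at $t=0$, and its derivative there is at most $(1-\beta)\psi(\bar v)<0$. So all $m$ of them are negative at some $t=2^{-j}$. For this $t$ they are continuous functions of $v\in TM$, and hence remain negative near $\bar v$.
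\end{proof}

In particular, Method~\ref{meth} is well defined. Indeed, if $p^k$ is not Pareto critical, then $v^k\ne0$ by~\eqref{eq:B}, so $\psi(v^k)<0$ by~\eqref{eq:A}, and $t_k$ exists by Lemma~\ref{lem:step}.

\section{Convergence analysis}\label{sec:conv}
We first identify the accumulation points of $\{p^k\}$ and then prove that the sequence converges. A finite run ends at a Pareto critical point, so we suppose that $\{p^k\}$ is infinite. By~\eqref{eq:arm} and~\eqref{eq:A},
\begin{equation}\label{eq:dec}
t_k\|v^k\|^2\le(2/\beta)\left[f_i(p^k)-f_i(p^{k+1})\right],\qquad i=1,\ldots,m,\quad k=0,1,\ldots.
\end{equation}
As in~\cite{BFO}, let
\[
U:=\{q\in M: F(q)\preceq F(p^k)\text{ for all }k\}.
\]

\subsection{Partial convergence}
Neither convexity nor curvature plays a role in this subsection.

\begin{theorem}\label{th:part}
Every accumulation point $\bar p$ of $\{p^k\}$ belongs to $U$ and is Pareto critical.
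\end{theorem}
\begin{proof}
By~\eqref{eq:dec}, each sequence $\{f_i(p^k)\}$ decreases, and by continuity its limit is $f_i(\bar p)$. Hence $\bar p\in U$ and, again by~\eqref{eq:dec}, $t_k\|v^k\|^2\to0$.

From~\eqref{eq:A} and the Cauchy--Schwarz inequality we have $\|v^k\|\le2\|\grad f_1(p^k)\|$. So some subsequence $\{v^{k_s}\}$ converges in $TM$ to a vector $\bar v\in T_{\bar p}M$. By continuity, \eqref{eq:A} and~\eqref{eq:B} hold with $\bar p,\bar v$ in place of $p,v$ (for~\eqref{eq:B}, extend $w$ to a continuous vector field near $\bar p$).

If $\bar v\ne0$, then $\psi(\bar v)<0$ by~\eqref{eq:A}, and Lemma~\ref{lem:step} gives a $j$ such that $t_{k_s}\ge2^{-j}$ for all large $s$. This contradicts $t_k\|v^k\|^2\to0$. Therefore $\bar v=0$, and~\eqref{eq:B} says that $\bar p$ is Pareto critical.
\end{proof}

\subsection{Full convergence}
We come to the main theorem of~\cite{BFO}.

\begin{definition}
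The function $F$ is quasi-convex if, for every geodesic $\gamma:[0,1]\to M$,
\[
f_i(\gamma(t))\le\max\{f_i(\gamma(0)),f_i(\gamma(1))\},\qquad t\in[0,1],\quad i=1,\ldots,m.
\]
It is convex if all the functions $f_i\circ\gamma$ are convex.
\end{definition}

\begin{theorem}\label{th:full}
Let $F$ be quasi-convex, let $M$ have nonnegative sectional curvature, and suppose that $U\ne\emptyset$. Then $\{p^k\}$ converges to a Pareto critical point of $F$.
\end{theorem}
\begin{proof}
We claim that, for each $q\in U$, the quantity
\[
E_k(q):=d^2(p^k,q)+(2/\beta)\left[f_1(p^k)-f_1(q)\right]
\]
is nonincreasing in $k$. Let $\gamma:[0,1]\to M$ be a minimal geodesic from $p^k$ to $q$. Quasi-convexity gives $F(\gamma(t))\preceq F(p^k)$ for all $t\in[0,1]$. Hence $\psi(\gamma'(0))\le0$, and so $\langle v^k,\gamma'(0)\rangle\ge0$ by~\eqref{eq:B}. Now Theorem~\ref{th:cos}, the bound $t_k\le1$ and~\eqref{eq:dec} yield
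\[
d^2(p^{k+1},q)-d^2(p^k,q)\le t_k^2\|v^k\|^2\le(2/\beta)\left[f_1(p^k)-f_1(p^{k+1})\right],
\]
which is the claim.

Taking any $q\in U$, we get $d^2(p^k,q)\le E_k(q)\le E_0(q)$. Thus $\{p^k\}$ is bounded and has an accumulation point $\bar p$. By Theorem~\ref{th:part}, $\bar p$ is Pareto critical and lies in $U$. So the sequence $\{E_k(\bar p)\}$ is nonincreasing, and it tends to $0$ along any subsequence on which $p^k\to\bar p$. Therefore $d^2(p^k,\bar p)\le E_k(\bar p)\to0$.
\end{proof}

\begin{corollary}\label{cor}
If $F$ is convex, $M$ has nonnegative sectional curvature and $U\ne\emptyset$, then $\{p^k\}$ has a limit, which is weak Pareto optimal.
\end{corollary}
\begin{proof}
Convex functions are quasi-convex, so $\{p^k\}$ has a Pareto critical limit $\bar p$. If $F(q)\prec F(\bar p)$, convexity along a geodesic $\gamma:[0,1]\to M$ from $\bar p$ to $q$ gives $\psi(\gamma'(0))\le\max_i[f_i(q)-f_i(\bar p)]<0$, a contradiction.
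\end{proof}

\begin{remark}\label{rem}
The same proof covers sectional curvature at least $-\kappa^2$, where $\kappa>0$, which is the setting of~\cite{FLP}. In that case, with the notation of Theorem~\ref{th:cos} and $\langle u,\gamma'(0)\rangle\ge0$, Toponogov's theorem and the hyperbolic law of cosines give
\[
\cosh\big(\kappa\,d(\exp_pu,q)\big)\le\cosh\big(\kappa\,d(p,q)\big)\cosh\big(\kappa\|u\|\big).
\]
The function $\rho(r):=2\kappa^{-2}\ln\cosh(\kappa r)$ is an increasing homeomorphism of $[0,+\infty)$, and $\rho(r)\le r^2$. Taking logarithms, we obtain $\rho(d(\exp_pu,q))\le\rho(d(p,q))+\|u\|^2$. So it suffices to write $\rho(d)$ for $d^2$ in the proof of Theorem~\ref{th:full}.
\end{remark}

\section{An example}\label{sec:ex}
In this section we show that every proof of Theorem~\ref{th:full} must use some information about the curvature. We know of no earlier example of this kind.

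Let $M$ be $\mathbb{R}^2$ with the metric
\[
dx^2+h(x)^{-1}dy^2,\qquad h(x):=e^{-2e^x}.
\]
This metric dominates the Euclidean one, so it is complete. Its curvature is $-(e^x+e^{2x})$, which is negative and unbounded below.

\begin{proposition}\label{prop:ex}
On this manifold, the scalar function $F(x,y)=y$ is quasi-convex. For $\beta=1/2$ and $p^0=(0,0)$, Method~\ref{meth} generates an infinite sequence that has no accumulation point, although $U\ne\emptyset$.
\end{proposition}
\begin{proof}
Each geodesic $(x(t),y(t))$ satisfies, for some constant $c$,
\begin{equation}\label{eq:geo}
y'=c\,h(x),\qquad x''=c^2e^xh(x).
\end{equation}
So $F$ is monotone along geodesics, and hence quasi-convex. Since $\grad F=(0,h(x))$ never vanishes, the sequence $p^k=(x_k,y_k)$ is infinite and, by Theorem~\ref{th:part}, has no accumulation point. It remains to bound $y_k$ from below.

Suppose that $x_k\ge0$, and put $a:=e^{x_k}$. The geodesic $t\mapsto\exp_{p^k}(tv^k)$ has $c=-1$ and $x'(0)=0$, so $x(t)$ increases for $t\ge0$. By induction, $x_k\ge0$ for all $k$. As $e^xh(x)$ decreases for $x\ge0$, we have, for $t\in[0,1]$,
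\[
0\le x(t)-x_k\le ae^{-2a}/2\le1,\qquad e^{x(t)}-a\le2a\,(x(t)-x_k)\le(ae^{-a})^2\le e^{-2}.
\]
Since $2e^{-2}<\ln2$, it follows that $h(x_k)/2\le h(x(t))\le h(x_k)$ on $[0,1]$. Integrating~\eqref{eq:geo}, we get
\[
h(x_k)/2\le y_k-y(1)\le h(x_k),\qquad x(1)-x_k\ge e^{x_k}h(x_k)/4.
\]
Because $\|\grad F(p^k)\|^2=h(x_k)$, the first inequality shows that $t_k=1$. The other two, together with $x_{k+1}-x_k\le1$, then give
\[
y_k-y_{k+1}\le4e^{-x_k}(x_{k+1}-x_k)\le4e\int_{x_k}^{x_{k+1}}e^{-x}\,dx.
\]
Summing, we find $y_k\ge-4e$ for all $k$. Hence $(0,-4e)\in U$.
\end{proof}

\section{Final remarks}
The partial and full convergence theorems of~\cite{BFO} follow from the inequalities~\eqref{eq:A} and~\eqref{eq:B}, the openness of the strict Armijo condition, and the monotonicity of $E_k$. By Remark~\ref{rem} the curvature hypothesis can be relaxed to any constant lower bound, and by Proposition~\ref{prop:ex} it cannot be deleted. The function in that proposition is not convex, so the example does not decide whether Corollary~\ref{cor} needs a curvature bound.

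\end{document}
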